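\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbf I_d}
\newcommand{\diff}{\,\mathrm d}
\newcommand{\op}{\mathrm{op}}
\newcommand{\CP}{C_{\mathrm P}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Tone}{\mathrm T_1}
\newcommand{\He}{\mathrm{He}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\begin{document}

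\title[]{From Gaussian Concentration to Lipschitz Transport via a Corrected F\"ollmer Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lipschitz images of the Gaussian measure have Gaussian concentration. We prove a converse for arbitrary probability measures on $\R^d$. If $\rho$ has Gaussian concentration at scale $K$ and $\sigma\ge CK\log^7(2d)$, then $\rho*N(0,\sigma^2\I)$ is the image of $N(0,\sigma^2\I)$ under a bi-Lipschitz map with universal constants. No convexity, smoothness or boundedness is assumed. The main step shows that, with polylogarithmic noise, a Poincar\'e inequality alone makes the smoothed measure close in relative entropy to a strongly log-concave one. Our map consists of two F\"ollmer flow maps and a rearrangement of the tails. The F\"ollmer flow map by itself need not be Lipschitz.
\end{abstract}

\keywords{Lipschitz transport maps, concentration of measure, Poincar\'e inequality, Gaussian mixtures, F\"ollmer flow.}

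\maketitle

\section{Introduction}

Poincar\'e, log-Sobolev and concentration inequalities are the usual substitutes for convexity in sampling, generative modeling and high-dimensional probability. They are inherited by products and marginals, and they hold for many measures that have no density. The strongly log-concave measures covered by the Bakry--\'Emery criterion \cite{BGL} appear to form a much smaller class.

One way to prove all these inequalities at once is to write the measure as a Lipschitz image of the standard Gaussian measure $\gamma_d$. Caffarelli \cite{Caf} did this for strongly log-concave measures. Dai, Gao, Huang, Jiao, Kang and Liu \cite{Dai} used a unit-time flow, the F\"ollmer flow, to treat semi-log-concave measures with bounded support and Gaussian mixtures $\rho*N(0,\sigma^2\I)$. When $\rho$ is supported in a ball of radius $R$, their map has Lipschitz constant $\sigma\exp(R^2/2\sigma^2)$. They deduced functional and transportation inequalities, and asked for the minimal assumptions on the target.

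A bound in terms of the radius says little in high dimension. If $\rho$ has identity covariance, then $R\ge\sqrt d$, and the constant above is of order $\sigma$ only for $\sigma\gtrsim\sqrt d$. By contrast, the obvious necessary condition for a Lipschitz transport is Gaussian concentration, which often holds at a scale independent of $d$.

In this work, we show that this condition is also sufficient after adding polylogarithmic noise. Every measure with Gaussian concentration then becomes bi-Lipschitz equivalent to the Gaussian measure of the same dimension, with universal constants (Theorem \ref{thm:main}). The reason is an approximate converse to the Bakry--\'Emery criterion: after such noise, every measure with a Poincar\'e inequality is strongly log-concave up to a negligible error in relative entropy (Theorem \ref{thm:bulk}). For log-concave and mildly semi-log-concave measures, the noise can be removed again (Theorem \ref{thm:semi}).

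\subsection{Related work}
The F\"ollmer flow is a time change of the reverse heat flow of Kim and Milman \cite{KM}. Its Lipschitz property for compactly supported mixing measures was also proved in \cite{MS}. Later results treat log-Lipschitz and log-H\"older perturbations of strongly log-concave measures \cite{FMS,BP,Ste}, and Gw\'o\'zd\'z \cite{Gw} treats the Brenier map for log-Lipschitz perturbations of $\gamma_d$. These results assume a pointwise structure of the density or a bounded support. We know of no earlier result that produces a Lipschitz transport from concentration alone with a polylogarithmic loss.

Log-Sobolev inequalities for Gaussian mixtures with unbounded mixing measure were proved in \cite{WW,CCN}. The dimension-free bound of \cite{CCN} is in terms of $\iint e^{|y-y'|^2/\sigma^2}\diff\rho\diff\rho$, so it again requires $\sigma\gtrsim\sqrt d$ for isotropic $\rho$. Brigati and Pedrotti \cite{BP} asked when the heat flow makes a measure log-concave in finite time, and showed that no tail condition guarantees this. Theorem \ref{thm:bulk} gives a positive answer to an approximate form of their question. E.~Milman \cite{Mil10} proved that concentration implies isoperimetry under a lower curvature bound. Theorem \ref{thm:semi} is a transport version of that implication, with a polylogarithmic loss.

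Several ideas in our proofs have earlier sources. Iterating a functional inequality on the derivatives of a polynomial is as in \cite{AW}. Partitions into convex cells on which a function has mean zero are the basis of the localization method \cite{LS}. We use Wang's Harnack inequality \cite{Wang} to pass from closeness to domination after smoothing, much as in \cite{AC}. The tail correction uses Lasry--Lions regularization \cite{LL} and Rubio de Francia's iteration. It is modeled on the perturbation theorem of Aida and Shigekawa \cite{AS} for log-Sobolev inequalities.

\subsection{Notations}
The letters $C,c$ denote positive universal constants, which may change from line to line. We write $a\asymp b$ when $ca\le b\le Ca$. For tensors, $|\cdot|$ is the Hilbert--Schmidt norm, and $\|\cdot\|_{\op}$ is the operator norm of a matrix. The density of $\gamma_d$ is $\phi$, and $\Phi$ is the distribution function of $\gamma_1$. For $s\ge0$, set
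\[
\mu_s:=\mu*N(0,s\I),\qquad P_sf(x):=\int f(x+\sqrt s z)\diff\gamma_d(z).
\]
On polynomials $P_s$ is invertible, with inverse $P_{-s}$. Relative entropy is $H(\nu\mid\mu)$, and $\TV(\mu,\nu):=\sup_E|\mu(E)-\nu(E)|$. The Poincar\'e constant $\CP(\rho)$ is the best constant in $\Var_\rho f\le \CP(\rho)\int|\nabla f|^2\diff\rho$ for locally Lipschitz $f$, where $|\nabla f|$ is the local Lipschitz constant.

\section{Main results}

We begin with the notions of convexity and concentration that we use.

\begin{definition}
A probability measure $e^{-W(x)}\mathrm dx$, with $W:\R^d\to\R\cup\{+\infty\}$, is $\kappa$-semi-log-concave if $W-\kappa|x|^2/2$ is convex. It is $\beta$-semi-log-convex if $W$ is finite and $W-\beta|x|^2/2$ is concave.
\end{definition}

\begin{definition}
We write $\rho\in\Tone(K^2)$ if every $1$-Lipschitz function $f$ is integrable and
\[
\int e^{t(f-\int f\mathrm d\rho)}\diff\rho\le e^{K^2t^2/2},\qquad t\in\R.
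\]
By \cite{BG}, this is the transportation inequality $W_1(\cdot,\rho)^2\le 2K^2H(\cdot\mid\rho)$.
\end{definition}

Each theorem uses one of the following assumptions on a probability measure $\rho$ on $\R^d$.

\begin{assumption}\label{ass:P}
$\CP(\rho)\le K^2$ for some $K>0$.
\end{assumption}

\begin{assumption}\label{ass:T}
$\rho\in\Tone(K^2)$ for some $K>0$.
\end{assumption}

\begin{theorem}[Approximate log-concavity]\label{thm:bulk}
Suppose that Assumption \ref{ass:P} holds. Let $\delta\in(0,1)$ and $\sigma\ge CK\log^7(2d/\delta)$. Then there is a probability measure $\mu$ that is $(2\sigma^2)^{-1}$-semi-log-concave and $2\sigma^{-2}$-semi-log-convex, such that
\[
H\bigl(\rho*N(0,\sigma^2\I)\mid\mu\bigr)\le\delta .
\]
\end{theorem}

Under Gaussian concentration, the approximation can be turned into an exact transport.

\begin{theorem}[Bi-Lipschitz mapping]\label{thm:main}
Suppose that Assumption \ref{ass:T} holds and $\sigma\ge CK\log^7(2d)$. Then there is a homeomorphism $T$ of $\R^d$ such that $\gamma_d\circ T^{-1}=\rho*N(0,\sigma^2\I)$ and
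\[
c\,\sigma|x-y|\le|T(x)-T(y)|\le C\sigma|x-y|,\qquad x,y\in\R^d .
\]
\end{theorem}

\begin{theorem}[Semi-log-concave measures]\label{thm:semi}
Suppose that Assumption \ref{ass:T} holds and that $\rho$ is $\kappa$-semi-log-concave with $\kappa\ge-cK^{-2}\log^{-14}(2d)$. Then $\rho$ is the image of $\gamma_d$ under a map with Lipschitz constant $CK\log^7(2d)$.
\end{theorem}

\begin{remark}
Assumption \ref{ass:T} follows from a log-Sobolev inequality and from Talagrand's inequality $\mathrm T_2$. It holds with $K\le C$ for the uniform measure on $\sqrt d\,\mathbb S^{d-1}$. For this measure and $\sigma\asymp\log^7(2d)$, the bound of \cite{Dai,MS} is $\exp(cd/\log^{14}(2d))$ or larger, while ours is $C\sigma$. The assumption also holds for every $K$-Lipschitz image of a standard Gaussian measure of any dimension. After the noise is added, a source of dimension $d$ therefore always suffices.
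\end{remark}

\begin{remark}
Some power of $\log d$ is necessary in Theorem \ref{thm:bulk}. Let $\rho$ be the product of $d\ge2$ two-sided exponential laws, so that $\CP(\rho)=4$, and let $\delta=1/8$. The measure $\mu$ gives mass at least $3/4$ to some cube of half-side $t=C\sigma\sqrt{\log d}$. By Pinsker's inequality, $\rho_{\sigma^2}$ gives it mass at least $1/2$. Every such cube has $\rho_{\sigma^2}$-mass at most $(1-e^{-t})^d$. Hence $\sigma\ge c\sqrt{\log d}$. We have not optimized the exponent $7$, and we do not know whether Theorems \ref{thm:main} and \ref{thm:semi} need a logarithm at all.
\end{remark}

\section{The corrected F\"ollmer flow and its construction}\label{sec:flow}

This section explains the construction and states its steps. The proofs are in the appendices.

We use the following standard facts \cite{BGL,Led}. A $\kappa$-semi-log-concave measure with $\kappa>0$ has $\CP\le1/\kappa$, lies in $\Tone(1/\kappa)$, and satisfies the log-Sobolev inequality with constant $2/\kappa$. Its convolution with $N(0,s\I)$ is $(\kappa^{-1}+s)^{-1}$-semi-log-concave. Every measure of the form $\mu_s$ is $s^{-1}$-semi-log-convex. Poincar\'e and $\Tone$ constants are subadditive under convolution, and a Poincar\'e inequality gives exponential concentration.

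We also use Klartag's theorem \cite{Kla} in its affine form. Every log-concave measure on $\R^d$ with covariance $\Sigma$ satisfies
\begin{equation}\label{eq:kls}
\Var f\le\Lambda\,\E\langle\Sigma\nabla f,\nabla f\rangle,\qquad\Lambda:=C\log(2d).
\end{equation}

\subsection{The F\"ollmer flow}
Let $\nu=r\gamma_d$ and $Q_{1-t}r(x):=P_{1-t^2}r(tx)$. The F\"ollmer flow \cite{Dai} of $\nu$ solves
\[
\frac{\mathrm d X_t}{\mathrm dt}=V(t,X_t),\qquad X_0(x)=x,\qquad V(t,x):=\frac{\nabla\log Q_{1-t}r(x)}{t}.
\]
The map $X_t$ sends $\gamma_d$ to the law of $tY+\sqrt{1-t^2}Z$, where $Y\sim\nu$ and $Z\sim\gamma_d$ are independent. We need three known consequences of the bounds on $\nabla V$ \cite{Dai,MS,FMS}.

\begin{lemma}\label{lem:flow}
\begin{itemize}
\item[(i)] If $\mu$ is $1$-semi-log-concave, the flow map $X_1$ of $\mu_2$ is a smooth diffeomorphism, and the singular values of $\nabla X_1$ lie in $[\sqrt2,\sqrt3]$.
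\item[(ii)] If $r$ is $B$-Lipschitz and $r\ge1/B$, the flow map $X_1$ of $r\gamma_d$ is a bi-Lipschitz homeomorphism, with constants depending only on $B$.
\item[(iii)] Let $\nu$ be $\kappa$-semi-log-concave with finite second moment, where $-\sigma^{-2}<\kappa\le0$. Then some $(1+\kappa\sigma^2)^{-1/2}$-Lipschitz map sends $\nu_{\sigma^2}$ to $\nu$.
\end{itemize}
\end{lemma}

The flow of the target itself cannot prove Theorem \ref{thm:main}, even in the plane.

\begin{proposition}\label{prop:fail}
For every $K>0$ there is a log-concave $\rho\in\Tone(K^2)$ on $\R^2$ such that the F\"ollmer flow map of $\rho*\gamma_2$ is not Lipschitz.
\end{proposition}

\subsection{The bulk via convex approximation}
Normalize the noise to have variance one, and write $\nu=\rho*\gamma_d=e^U\gamma_d$. If $X=Y+G$ with $(Y,G)\sim\rho\otimes\gamma_d$, then
\[
\nabla U(x)=\E[Y\mid X=x],\qquad\nabla^2U(x)=\Cov(Y\mid X=x).
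\]
These are the F\"ollmer velocity at time $1$ and its Jacobian. The Jacobian may be large at some points. Our first step shows that $U$ is close to a polynomial whose Hessian is small with overwhelming probability.

\begin{proposition}\label{prop:poly}
There is a universal $C_0$ with the following property. Let $\ell\ge C_0\log(2d)$ be an integer and $n:=100\ell^6$. Suppose that $\rho$ is centered and $\CP(\rho)\le\ell^{-14}$. Then there is a polynomial $p$ with $\|\nabla p-\nabla U\|_{L^2(\nu)}\le2^{-\ell}$ and
\[
\Bigl(\int\|\nabla^2P_{-s}p\|_{\op}^n\diff\nu_s\Bigr)^{1/n}\le42\,\ell^{-14},\qquad0\le s\le3\ell^{-2}.
\]
\end{proposition}

Thus $|x|^2/4-p$ has positive Hessian at typical points. This does not immediately give convexity, because a segment between typical points can pass through atypical ones. The next proposition overcomes this difficulty.

\begin{proposition}\label{prop:convex}
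Let $\mu$ be $\frac12$-semi-log-concave, let $p$ be a polynomial, and let $0<s_1<s_2\le1$. Suppose that $\lambda,\beta>0$ satisfy $\Lambda\lambda^2\le1/16$ and
\[
\int_{\{\|\nabla^2P_{-s}p\|_{\op}>\lambda\}}\|\nabla^2P_{-s}p\|_{\op}^2\diff\mu_s\le\beta,\qquad s_1\le s\le s_2 .
\]
Then there is a convex function $\psi:\R^d\to\R$ with
\[
\int\Bigl(\frac{|x|^2}4-P_{-s_1}p-\psi\Bigr)^2\diff\mu_{s_1}\le9d(\lambda^2+\beta)\exp\Bigl(-\frac{s_2-s_1}{48\Lambda\lambda^2}\Bigr)+18d\Lambda\beta .
\]
\end{proposition}

The idea is that the error of the best convex approximation must oscillate rapidly, so that smoothing reduces it at a fast rate. The proposition needs a log-concave reference measure $\mu$ close to $\nu$. We obtain one by a continuity argument along the laws of $tY+G$, which proves Theorem \ref{thm:bulk}.

\subsection{The tails via rearrangement}
Theorem \ref{thm:bulk} gives no control in the tails. Gaussian concentration and a little more noise give pointwise control.

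\begin{proposition}\label{prop:growth}
Let $0<\eta\le1/4$. Let $\alpha\in\Tone(\eta^2)$, let $\mu$ be $\eta^{-2}$-semi-log-concave, and suppose $\TV(\alpha,\mu)\le1/20$. Set $u:=\log(\mathrm d\alpha_2/\mathrm d\mu_2)$. Then there is a set $\Omega$ with $\mu_2(\Omega)\ge1/2$ such that $|u|\le1$ on $\Omega$ and
\[
|\nabla u(x)|\le C/\eta+C\eta\dist(x,\Omega),\qquad x\in\R^d.
\]
\end{proposition}

A perturbation with linearly growing gradient is beyond the reach of Lemma \ref{lem:flow}(ii). We reduce it to a Lipschitz perturbation by moving mass along the trajectories of one vector field. This field plays the role of the radial direction, but is adapted to $\Omega$.

\begin{proposition}\label{prop:tail}
Let $u\in C^1(\R^d)$ with $\int e^u\diff\gamma_d=1$. Suppose that $\gamma_d(\Omega)\ge1/2$, that $|u|\le1$ on $\Omega$, and that $|\nabla u|\le B+\dist(\cdot,\Omega)/20$. Then there are a diffeomorphism $S$ and a probability measure $r\gamma_d$ such that $S$ sends $r\gamma_d$ to $e^u\gamma_d$. Both $S$ and $S^{-1}$ are $C$-Lipschitz. Moreover $r$ is $B'$-Lipschitz and $r\ge1/B'$, where $B'$ depends only on $B$.
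\end{proposition}

The map of Theorem \ref{thm:main} is $T=T_0\circ S\circ T_1$. Here $T_0$ is the F\"ollmer flow map of $\mu_2$, the map $S$ comes from Proposition \ref{prop:tail} applied to $u\circ T_0$, and $T_1$ is the F\"ollmer flow map of $r\gamma_d$.

\section{Applications}

\subsection{Dimension-free inequalities}
Assumption \ref{ass:T} concerns only real-valued Lipschitz functions. Theorem \ref{thm:main} upgrades it to isoperimetry, to a vector-valued inequality, and to a description of the whole spectrum.

\begin{theorem}\label{thm:app}
Under the hypotheses of Theorem \ref{thm:main}, let $\nu=\rho*N(0,\sigma^2\I)$.
\begin{itemize}
\item[(i)] If $E_t$ is the closed $t$-neighborhood of a Borel set $E$, then $\nu(E_t)\ge\Phi\bigl(\Phi^{-1}(\nu(E))+ct/\sigma\bigr)$.
\item[(ii)] Let $(X,Z)\sim\nu\otimes\gamma_d$. For every Lipschitz $C^1$ map $F:\R^d\to\R^N$ and every convex $\Theta:\R^N\to\R$,
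\[
\E\,\Theta\bigl(F(X)-\E F(X)\bigr)\le\E\,\Theta\bigl(C\sigma\nabla F(X)Z\bigr).
\]
\item[(iii)] The eigenvalues of the form $\int|\nabla f|^2\diff\nu$ on $L^2(\nu)$ satisfy $\lambda_j(\nu)\asymp\sigma^{-2}\lambda_j(\gamma_d)$ for all $j$.
\end{itemize}
\end{theorem}

\subsection{Log-concave measures}
For a centered measure $\rho$, let $a(\rho)$ be the least $a$ such that $\int e^{\langle\theta,x\rangle}\diff\rho\le e^{a^2|\theta|^2/2}$ for all $\theta$. Bizeul \cite{Biz} conjectured that a log-concave $\rho$ has log-Sobolev constant at most $Ca(\rho)^2$, and this is proved in the preprint \cite{OAI}. Only the following corollary depends on that preprint.

\begin{corollary}\label{cor:lc}
Let $\rho$ be a centered log-concave measure with a density. The best Lipschitz constant of a map sending $\gamma_d$ to $\rho$ lies between $a(\rho)$ and $Ca(\rho)\log^7(2d)$.
\end{corollary}

\section{Conclusion}
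Up to polylogarithmic noise, Gaussian concentration is the minimal assumption for a Lipschitz transport from the Gaussian measure, and a Poincar\'e inequality gives approximate strong log-concavity. Two questions remain open. The first is whether $\sigma\ge CK$ suffices in Theorem \ref{thm:main}. Our route cannot show this, since Theorem \ref{thm:bulk} needs a logarithm. The second is whether the map can be computed efficiently. Our proof uses a projection onto convex functions and gives no algorithm.

\appendix

\section{Proof of Lemma \ref{lem:flow} and Proposition \ref{prop:fail}}

Set $\vartheta_b(t):=t(1-b)/(b(1-t^2)+t^2)$. By \cite[Lemma B.2 and Theorem B.3]{Dai}, one always has $\nabla V\succeq-t(1-t^2)^{-1}\I$. For a $\kappa$-semi-log-concave target, $\nabla V\preceq\vartheta_\kappa(t)\I$ whenever $\kappa(1-t^2)+t^2>0$. This uses only the Brascamp--Lieb covariance bound, so no smoothness is needed. For a smooth $\beta$-semi-log-convex target, $\nabla V\succeq\vartheta_\beta(t)\I$. For a target $\rho*\gamma_d$, a Gaussian integration gives
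\begin{equation}\label{eq:mix}
V(t,x)=\int y\diff\rho^{t,x}(y),\qquad\nabla V(t,x)=t\Cov(\rho^{t,x}),\qquad\rho^{t,x}\propto e^{t\langle x,y\rangle-t^2|y|^2/2}\rho(\mathrm dy).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:flow}]
(i) By \eqref{eq:mix} with $\rho=\mu_1$, the field $V$ is smooth on $[0,1]\times\R^d$. The bounds above hold with $\kappa=1/3$ and $\beta=1/2$. Since $\exp\int_0^1\vartheta_b=b^{-1/2}$, Gr\"onwall's inequality gives the claim.

(ii) We have $Q_{1-t}r\ge1/B$, $|\nabla Q_{1-t}r|\le tB$ and $\|\nabla^2Q_{1-t}r\|_{\op}\le t^2B/\sqrt{1-t^2}$. Hence $|V|\le B^2$ and $\|\nabla V\|_{\op}\le B^2/\sqrt{1-t^2}+B^4$. The maps $X_t$ are therefore uniformly bi-Lipschitz and converge uniformly as $t\to1$.

(iii) Let $t_0=(1+\sigma^2)^{-1/2}$. Multiplication by $t_0$ sends $\nu_{\sigma^2}$ to the marginal at time $t_0$. Follow it by the flow from $t_0$ to $t<1$. The composition has Lipschitz constant at most $t_0\exp\int_{t_0}^1\vartheta_\kappa=(1+\kappa\sigma^2)^{-1/2}$. Its image measures converge to $\nu$ as $t\to1$, and the Arzel\`a--Ascoli theorem gives a limit map.
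\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fail}]
Let $\rho\propto e^{-by_1^2}\mathbf 1_{\{|y_2|\le y_1\}}\mathrm dy$. It has Gaussian tails, so it satisfies a $\Tone$ inequality \cite{DGW}. By scaling, $\rho\in\Tone(K^2)$ for large $b$. The field \eqref{eq:mix} is smooth and has linear growth.

By symmetry, $X_t(R,0)=(\xi_t,0)$, and $\nabla V$ is diagonal along this trajectory. Also $\xi_t\ge R$, because $y_1\ge0$. Thus the second diagonal entry of $\nabla X_1(R,0)$ equals
\[
\exp\int_0^1t\Var_{\rho^{t,(\xi_t,0)}}(y_2)\diff t .
\]
Given $y_1$, the variable $y_2$ is $N(0,t^{-2})$ conditioned on $[-y_1,y_1]$. For fixed $t>0$, we have $y_1\to\infty$ in probability as $R\to\infty$. The integrand therefore tends to $1/t$, and the integral tends to infinity by Fatou's lemma.
\end{proof}

\section{Proof of Theorem \ref{thm:bulk}}

\subsection{Polynomials under a Gaussian mixture}
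We work in the setting of Proposition \ref{prop:poly}. Put
\[
\eps:=\ell^{-7},\qquad k:=n\ell,\qquad\theta:=2\eps\sqrt{k+1},\qquad m:=\nabla U,\qquad A:=\nabla^2U.
\]
The number $\eps^2nk=10^4/\ell$ is as small as we please when $C_0$ is large. In particular, $\theta\sqrt{2n}\le1/4$.

Here $\|\cdot\|_q$ is the norm of $L^q(\rho\otimes\gamma_d)$ in the variables $(y,g)$, and functions of one variable are evaluated at $x=y+g$. Let $\Pi_j$ be the orthogonal projection onto the functions that are polynomials of degree at most $j$ in $g$. The Hermite expansion gives
\begin{equation}\label{eq:bern}
\|\nabla_gf\|_2\le\sqrt j\,\|f\|_2\qquad\text{if }f=\Pi_jf.
\end{equation}
Let $Mw(g):=\E\,w(Y+g)$, regarded as a function of $g$. The operator $M$ commutes with derivatives and preserves the leading part of a polynomial. It is therefore a bijection on the polynomials of degree at most $j$.

We also recall that if $\CP(\alpha)\le K^2$, then smooth tensor-valued functions satisfy
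\begin{equation}\label{eq:Lq}
\Bigl\|F-\int F\diff\alpha\Bigr\|_{L^q(\alpha)}\le CqK\|\nabla F\|_{L^q(\alpha)},\qquad q\ge2.
\end{equation}
Indeed, for centered $F$, a median $b$ of $|F|$ is at most $\sqrt2K\|\nabla F\|_{L^2(\alpha)}$. Apply the Poincar\'e inequality to $(|F|-b)_+^{q/2}$, and then H\"older's inequality.

The following lemma is a conditional Poincar\'e inequality, given $X$, for functions of low degree.

\begin{lemma}\label{lem:cond}
Let $\eps^2j\le1/4$. Let $f(y,g)$ be a polynomial of degree at most $j$ in $g$. Suppose its coefficients are smooth in $y$ and lie in $L^2(\rho)$ together with their gradients. Then some polynomial $w$ of degree at most $j$ satisfies
\[
\|f-w(y+g)\|_2\le2\eps\|(\nabla_y-\nabla_g)f\|_2 .
\]
\end{lemma}

\begin{proof}
Choose $w$ with $Mw=\E f(Y,\cdot)$, and set $\tilde f=f-w(y+g)$. For every $g$, the function $\tilde f(\cdot,g)$ has $\rho$-mean zero. The operator $\nabla_y-\nabla_g$ annihilates $w(y+g)$. By the Poincar\'e inequality and \eqref{eq:bern},
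\[
\|\tilde f\|_2\le\eps\|\nabla_y\tilde f\|_2\le\eps\|(\nabla_y-\nabla_g)f\|_2+\eps\sqrt j\,\|\tilde f\|_2 .
\]
Since $\eps\sqrt j\le1/2$, the claim follows.
\end{proof}

\begin{lemma}\label{lem:three}
\begin{itemize}
\item[(i)] Every polynomial vector field $v$ of degree at most $nk$ satisfies $\E\langle v,Av\rangle\le4\eps^2\E|v|^2$.
\item[(ii)] For $0\le j\le k$, there is a polynomial $p_j$ of degree at most $j+1$ with $\|\nabla p_j-m\|_2\le3\eps\sqrt d\,\theta^{j+1}$.
\item[(iii)] Every tensor-valued polynomial $w$ of degree $j\le k$ satisfies $\|w\|_{2n}\le2(2n)^{j/2}\|w\|_2$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Apply Lemma \ref{lem:cond} to $f=\langle y,v(y+g)\rangle$. Then $(\nabla_y-\nabla_g)f=v$, and $\E\langle v,Av\rangle=\E\Var(f\mid X)\le\|f-w\|_2^2$.

(ii) Let $h\in L^2(\nu)$ be orthogonal to all polynomials of degree at most $j$. The function $P_1h$ is smooth. In terms of the Hermite tensors $\He_l$,
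\[
f_i:=\Pi_ih=\sum_{l\le i}\frac1{l!}\langle\nabla^lP_1h(y),\He_l(g)\rangle,\qquad\|f_i\|_2^2=\sum_{l\le i}\frac{\E|\nabla^lP_1h(Y)|^2}{l!}.
\]
The sum for $(\nabla_y-\nabla_g)f_i$ telescopes to $\langle\nabla^{i+1}P_1h(y),\He_i(g)\rangle/i!$. Its norm is at most $\sqrt{i+1}\,\|f_{i+1}\|_2$.

For $i\le j$, the function $f_i$ is orthogonal to every polynomial $w(y+g)$ of degree at most $i$, because $\Pi_iw=w$. Lemma \ref{lem:cond} therefore gives $\|f_i\|_2\le\theta\|f_{i+1}\|_2$. Iterating,
\[
\|\E[h(X)\mid Y]\|_2=\|f_0\|_2\le\theta^{j+1}\|h\|_2 .
\]
Let $\tilde m$ be the projection of $m$ in $L^2(\nu)$ onto the polynomial fields of degree at most $j$. Take for $h$ the $i$-th coordinate of $m-\tilde m$. Since $\E Y_i^2\le\eps^2$, we get $\|h\|_2^2=\E[Y_ih(X)]\le\eps\theta^{j+1}\|h\|_2$. Thus $\|m-\tilde m\|_2\le\eps\sqrt d\,\theta^{j+1}$.

It remains to replace $\tilde m$ by a gradient. We have $-\E|Y|^2/2\le U(x)\le|x|^2/2$, so $U\in L^2(\nu)$. Define $p_j$ by $Mp_j=\Pi_{j+1}MU$. Then $w:=\nabla p_j-\tilde m$ satisfies $Mw=\Pi_jM(m-\tilde m)$. By the Poincar\'e inequality and \eqref{eq:bern}, $\|w\|_2\le\|Mw\|_2+\eps\sqrt j\|w\|_2$. Hence $\|w\|_2\le2\|m-\tilde m\|_2$.

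(iii) Iterate \eqref{eq:Lq} in $y$. Then use Gaussian hypercontractivity and \eqref{eq:bern} in $g$:
\[
\|w\|_{2n}\le\sum_{i\le j}(Cn\eps)^i\|\nabla^iMw\|_{2n}\le\sum_{i\le j}(Cn\eps)^i(2n)^{(j-i)/2}j^{i/2}\|w\|_2 .
\]
This is a geometric sum with ratio at most $C\eps\sqrt{nk}\le1/2$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:poly}}

\begin{proof}
We take $p:=p_\ell$. The first assertion follows from Lemma \ref{lem:three}(ii). Let $B_j:=\nabla^2p_j$, so that $B_0=0$. By \eqref{eq:bern} and Lemma \ref{lem:three}(ii) and (iii), for $j<k$,
\[
\|B_{j+1}-B_j\|_{2n}\le12\eps\sqrt{kd}\,\theta\,(\theta\sqrt{2n})^j\le C\eps^2k\sqrt d\,4^{-j}.
\]
For large $C_0$ we have $Ck\sqrt d\le2^{\ell-1}$. Summing,
\begin{equation}\label{eq:crude}
\|B_k\|_{2n}\le2^\ell\eps^2,\qquad\|B_k-B_\ell\|_{2n}\le\eps^2 .
\end{equation}

We now bound the operator norm. Write $B=B_k$ and $N:=(d^{-1}\E\tr B^n)^{1/n}$, noting that $n$ is even. Then
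\[
dN^n=\E\tr(AB^{n-1})+\E\tr((B-A)B^{n-1}).
\]
For the first term, use the Cauchy--Schwarz inequality for the form $A\succeq0$. Then apply Lemma \ref{lem:three}(i) to the columns of $B^{n/2-1}$ and $B^{n/2}$. This gives
\[
\E\tr(AB^{n-1})\le4\eps^2(\E\tr B^{n-2})^{1/2}(\E\tr B^n)^{1/2}\le4\eps^2dN^{n-1}.
\]
In the second term, $B-A=\nabla_g(\nabla p_k-m)$, and $B^{n-1}$ has degree less than $nk$. We may therefore replace $\nabla p_k-m$ by its image under $\Pi_{nk}$. By \eqref{eq:bern}, \eqref{eq:crude} and $k=n\ell$, this term is at most
\[
\sqrt{nk}\cdot3\eps\sqrt d\,\theta^{k+1}\,(2^\ell\eps^2)^{n-1}\le Ck\sqrt{nd}\,2^{-k}\eps^{2n}\le\eps^{2n}.
\]
Hence $N^n\le4\eps^2N^{n-1}+\eps^{2n}$, which forces $N\le5\eps^2$. With \eqref{eq:crude},
\[
\bigl(\E\|\nabla^2p(X)\|_{\op}^n\bigr)^{1/n}\le5d^{1/n}\eps^2+\eps^2\le7\eps^2 .
\]

Finally, expand $\nabla^2p(y+g)=\sum_{i\le\ell}J_i(y,g)$ according to Hermite degree in $g$. Consider $z\mapsto\sum_iz^iJ_i$ as a polynomial with values in $L^n(\rho\otimes\gamma_d;\|\cdot\|_{\op})$. By Mehler's formula and Jensen's inequality, its norm is at most $7\eps^2$ on $[-1,1]$. At $z=\sqrt{1+s}$ it equals $\nabla^2P_{-s}p(y+\sqrt{1+s}\,g)$, because $P_{1+s}P_{-s}p=P_1p$.

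A real polynomial of degree at most $\ell$ that is bounded by $1$ on $[-1,1]$ is bounded by $(z+\sqrt{z^2-1})^\ell$ at $z\ge1$, by Chebyshev's extremal inequality. By the Hahn--Banach theorem, the same holds with values in a Banach space. Here this factor is at most $e^{\ell\sqrt s}\le e^{\sqrt3}\le6$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:convex}}

The finite convex functions in $L^2(\mu_s)$ form a closed convex cone $\mathcal C$. Indeed, $\mu_s$ has a positive continuous density, so a bounded sequence in $\mathcal C$ has a locally uniformly convergent subsequence. Set
\[
f_s:=|x|^2/4-P_{-s}p .
\]
Let $\psi_s$ be the projection of $f_s$ onto $\mathcal C$, and put $e_s:=f_s-\psi_s$ and $D(s):=\int e_s^2\diff\mu_s$.

\begin{lemma}\label{lem:face}
For $s_1\le s\le s_2$,
\[
D(s)\le48\Lambda\lambda^2\int|\nabla e_s|^2\diff\mu_s+18d\Lambda\beta .
\]
\end{lemma}

\begin{proof}
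Fix $s$ and drop it from the notation, writing $p$ for $P_{-s}p$. Norms, inner products and expectations refer to $\mu_s$, which is $\frac13$-semi-log-concave. We may assume $\nabla e\in L^2$. Projection onto a cone gives $\langle e,\psi\rangle=0$ and $\langle e,|x|^2\rangle\le0$. Hence
\begin{equation}\label{eq:cone}
\|e\|^2=\langle e,f\rangle\le-\langle e,p\rangle .
\end{equation}

\emph{Step 1: a convex partition.} Let $\psi^N$ minimize the distance to $f$ among maxima of at most $N$ affine functions. To see that a minimizer exists, take a minimizing sequence that converges locally uniformly. Pass to a subsequence along which each affine piece either converges or has coefficients tending to infinity. Pieces of the second kind are eventually inactive on any given ball. The limit is thus in the class, and Fatou's lemma applies.

Every function in $\mathcal C$ is an increasing limit of such maxima. Therefore $e^N:=f-\psi^N$ satisfies $\|e^N\|\to\|e\|$, and so $\psi^N\to\psi$ in $L^2$. It follows that $\psi^N\to\psi$ locally uniformly and $\nabla\psi^N\to\nabla\psi$ almost everywhere.

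Represent $\psi^N$ by distinct affine pieces, each active on a convex cell of positive measure. Adding $t$ times an affine function $l$ to one piece is an admissible variation. Its derivative at $t=0$ is $l$ on that cell and $0$ elsewhere, almost everywhere. Hence $e^N$ is orthogonal to the affine functions on each cell.

\emph{Step 2: estimates on the cells.} For a vector field $v$, put
\[
\mathcal V_N(v):=\E\bigl|v-\E[v\mid\text{cell}]\bigr|^2 .
\]
The conditional measure on each cell is $\frac13$-semi-log-concave, so its Poincar\'e constant is at most $3$. On each cell, subtract from $p$ the affine function with the same mean and the same mean gradient. Step 1 then gives $|\langle e^N,p\rangle|\le\|e^N\|(3\mathcal V_N(\nabla p))^{1/2}$. By \eqref{eq:cone},
\begin{equation}\label{eq:eV}
\|e\|^2\le3\liminf_N\mathcal V_N(\nabla p).
\end{equation}

Let $\Sigma$ be the covariance on a cell, so that $\tr\Sigma\le3d$. Apply \eqref{eq:kls} to each coordinate of $\nabla p$. The variance of $\nabla p$ on the cell is at most $\Lambda\tr\Sigma\cdot\E[\|\nabla^2p\|_{\op}^2\mid\text{cell}]$. Averaging over the cells,
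\[
\mathcal V_N(\nabla p)\le\Lambda\lambda^2\mathcal V_N(x)+3d\Lambda\beta .
\]
Since $x=2\nabla f+2\nabla p$, we have $\mathcal V_N(x)\le8\mathcal V_N(\nabla f)+8\mathcal V_N(\nabla p)$. As $\Lambda\lambda^2\le1/16$, this yields
\begin{equation}\label{eq:VV}
\mathcal V_N(\nabla p)\le16\Lambda\lambda^2\mathcal V_N(\nabla f)+6d\Lambda\beta .
\end{equation}

\emph{Step 3: the limit.} Let $\chi_R$ be the projection of $\R^d$ onto the ball of radius $R$. Since $\nabla\psi^N$ is constant on each cell, $\mathcal V_N(\nabla f)\le\|\nabla f-\chi_R(\nabla\psi^N)\|^2$. Let $N\to\infty$ and then $R\to\infty$. Dominated convergence gives $\limsup_N\mathcal V_N(\nabla f)\le\|\nabla e\|^2$. Combine this with \eqref{eq:eV} and \eqref{eq:VV}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:convex}]
For $0<t<s$, the function $P_t\psi_s$ is convex, and $P_tf_s-f_{s-t}$ is constant. Therefore, with $Z\sim\gamma_d$,
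\[
D(s-t)\le\int(P_te_s)^2\diff\mu_{s-t}=D(s)-\int\Var\bigl(e_s(y+\sqrt tZ)\bigr)\diff\mu_{s-t}(y).
\]
In particular, $D$ is nondecreasing.

The function $e_s$ is differentiable almost everywhere. Write the variance as half the mean square difference of two independent copies, divide by $t$, and apply Fatou's lemma as $t\downarrow0$. Wherever $D$ is differentiable, this gives
\[
D'(s)\ge\int|\nabla e_s|^2\diff\mu_s\ge\frac{D(s)-18d\Lambda\beta}{48\Lambda\lambda^2},
\]
by Lemma \ref{lem:face}. If $D(s_1)>18d\Lambda\beta$, then $\log(D-18d\Lambda\beta)$ is nondecreasing, with derivative at least $(48\Lambda\lambda^2)^{-1}$ almost everywhere. Thus, in all cases,
\[
D(s_1)\le D(s_2)\exp\Bigl(-\frac{s_2-s_1}{48\Lambda\lambda^2}\Bigr)+18d\Lambda\beta .
\]
Finally, compare $f_{s_2}$ with $|x|^2/4$ plus an affine function. Two applications of the Poincar\'e inequality give $D(s_2)\le9\int|\nabla^2P_{-s_2}p|^2\diff\mu_{s_2}\le9d(\lambda^2+\beta)$.
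\end{proof}

\subsection{Comparison after smoothing}

\begin{lemma}\label{lem:transfer}
Let $\TV(\alpha,\alpha')\le1/4$ and $s>0$.
\begin{itemize}
\item[(i)] If $\alpha\in\Tone(K^2)$ and $q=1+4K^2/s$, then $\int f\diff\alpha_s\le8\|f\|_{L^q(\alpha'_s)}$ for all $f\ge0$.
\item[(ii)] If $\CP(\alpha)\le2$, then $\alpha_s(E)\le2\alpha'_s(E)^{1/2}e^{t^2/2s}+Ce^{-ct}$ for all Borel sets $E$ and all $t>0$.
\end{itemize}
\end{lemma}

\begin{proof}
For $q>1$, H\"older's inequality and a Gaussian shift give
\[
P_sf(y)\le\bigl(P_s(f^q)(z)\bigr)^{1/q}\exp\Bigl(\frac{|y-z|^2}{2s(q-1)}\Bigr).
\]
The set $\{P_s(f^q)\le4\int f^q\diff\alpha'_s\}$ has $\alpha'$-measure at least $3/4$, and hence $\alpha$-measure at least $1/2$. Let $\zeta$ be the distance to this set. Then
\[
P_sf\le4^{1/q}\|f\|_{L^q(\alpha'_s)}\exp\Bigl(\frac{\zeta^2}{2s(q-1)}\Bigr).
\]
In case (i), $\E_\alpha\zeta\le K\sqrt{2\log2}$ and $\E_\alpha e^{(\zeta-\E_\alpha\zeta)^2/4K^2}\le\sqrt2$. Hence $\E_\alpha e^{\zeta^2/8K^2}\le2$, which gives the claim. In case (ii), take $q=2$ and $f=\mathbf 1_E$, and use $\alpha(\zeta>t)\le Ce^{-ct}$.
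\end{proof}

\subsection{The continuity argument}

\begin{lemma}\label{lem:improve}
In the setting of Proposition \ref{prop:poly}, with $C_0$ large enough, suppose that $\TV(\nu,\mu)\le1/4$ for some $\frac12$-semi-log-concave $\mu$. Then $H(\nu\mid\mu')\le Cd^2e^{-c\ell}$ for some $\frac12$-semi-log-concave $\mu'$.
\end{lemma}

\begin{proof}
Let $p$ be given by Proposition \ref{prop:poly}. Put $f_s=|x|^2/4-P_{-s}p$ and $s_0=\ell^{-2}$.

\emph{Step 1: from $\nu$ to $\mu$.} Let $s_0\le s\le3s_0$. Since $\mu\in\Tone(2)$, Lemma \ref{lem:transfer}(i) applies with $q\le9\ell^2$. As $10\ell^4q\le n$,
\[
\int\|\nabla^2P_{-s}p\|_{\op}^{10\ell^4}\diff\mu_s\le8(42\ell^{-14})^{10\ell^4}.
\]
So Proposition \ref{prop:convex} applies on $[2s_0,3s_0]$ with $\lambda=120\ell^{-14}$ and $\beta=e^{-10\ell^4}$. It gives a convex $\psi$ with $\int(f_{2s_0}-\psi)^2\diff\mu_{2s_0}\le e^{-5\ell^4}$.

The function $\psi^{(1)}:=P_{s_0}\psi$ is smooth and convex. The inequality $|\nabla P_sh|^2\le s^{-1}P_s(h^2)$ gives
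\[
\int|\nabla f_{s_0}-\nabla\psi^{(1)}|^2\diff\mu_{s_0}\le e^{-4\ell^4}.
\]

\emph{Step 2: from $\mu$ back to $\nu$.} The set $E:=\{|\nabla f_{s_0}-\nabla\psi^{(1)}|>e^{-\ell}\}$ has $\mu_{s_0}(E)\le e^{-2\ell^4}$. Since $\CP(\nu)\le2$, Lemma \ref{lem:transfer}(ii) with $t=\ell$ gives
\[
\nu_{s_0}(E)\le\omega:=Ce^{-c\ell}.
\]
Under $\nu_{s_0}$, the mean of $\nabla f_{s_0}$ is $-\int\nabla p\diff\nu$, which has norm at most $2^{-\ell}$. So \eqref{eq:Lq} and Proposition \ref{prop:poly} give $\int|\nabla f_{s_0}|^4\diff\nu_{s_0}\le Cd^2$.

Let $R:=\omega^{-1/4}$ and $\psi^{(2)}(x):=\inf_y\{\psi^{(1)}(y)+R|x-y|\}$. This function is convex and $R$-Lipschitz. It equals $\psi^{(1)}$ on the open set $\{|\nabla\psi^{(1)}|<R\}$, which is nonempty by the preceding bounds. Split the integral according to whether $x\in E$ and whether $|\nabla f_{s_0}|>R/2$:
\[
\int|\nabla f_{s_0}-\nabla\psi^{(2)}|^2\diff\nu_{s_0}\le e^{-2\ell}+4R^2\omega+Cd^2R^{-2}\le Cd^2e^{-c\ell}.
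\]

\emph{Step 3: the new measure.} Let $\psi^{(3)}:=P_{s_0}\psi^{(2)}$ and $\mu'\propto\exp(-|x|^2/4-\psi^{(3)})\mathrm dx$. This measure is $\frac12$-semi-log-concave. By Jensen's inequality, $\int|\nabla f_0-\nabla\psi^{(3)}|^2\diff\nu\le Cd^2e^{-c\ell}$. Moreover,
\[
\nabla\log\frac{\mathrm d\nu}{\mathrm d\mu'}=(\nabla\psi^{(3)}-\nabla f_0)+(\nabla U-\nabla p).
\]
The log-Sobolev inequality for $\mu'$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bulk}]
Choose an integer $\ell\asymp\log(2d/\delta)$ so large that Lemma \ref{lem:improve} applies and its bound is at most $\min(\delta,1/32)$. After a translation and a dilation, we may assume that $\rho$ is centered, $\sigma^2=2$ and $\CP(\rho)\le\ell^{-14}$.

Let $\nu^t$ be the law of $tY+G$ for $t\in[0,1]$. Each $\nu^t$ is in the setting of Proposition \ref{prop:poly}. The path is continuous in total variation, so there are $0=t_0<\dots<t_J=1$ with $\TV(\nu^{t_i},\nu^{t_{i+1}})\le1/8$.

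Suppose that $\nu^{t_i}$ is within $1/8$ of a $\frac12$-semi-log-concave measure in total variation. This is true for $\nu^0=\gamma_d$. Lemma \ref{lem:improve} then gives a $\frac12$-semi-log-concave $\mu'$ with $H(\nu^{t_{i+1}}\mid\mu')\le\min(\delta,1/32)$. By Pinsker's inequality, $\TV(\nu^{t_{i+1}},\mu')\le1/8$, and the induction continues.

At the last step, $H(\rho_1\mid\mu')\le\delta$. Convolution does not increase relative entropy, so $H(\rho_2\mid\mu'_1)\le\delta$. The measure $\mu'_1$ is $\frac13$-semi-log-concave and $1$-semi-log-convex, as required.
\end{proof}

\section{Proof of Theorem \ref{thm:main} and Theorem \ref{thm:semi}}

\subsection{Proof of Proposition \ref{prop:growth}}

\begin{proof}
Let $h:=\mathrm d\alpha_1/\mathrm d\mu_1$ and $q:=1/(8\eta^2)\ge2$. Lemma \ref{lem:transfer}(i) and duality give $\|h\|_{L^{2q}(\mu_1)}\le8$. Let $\pi_x(\mathrm dy)\propto e^{-|x-y|^2/2}\mu_1(\mathrm dy)$. Each $\pi_x$ is $1$-semi-log-concave, and
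\[
e^{u(x)}=\int h\diff\pi_x,\qquad\int\pi_x\,\mu_2(\mathrm dx)=\mu_1 .
\]
Define
\[
\Omega:=\Bigl\{z:\ \int h^{2q}\diff\pi_z\le4\cdot8^{2q},\ |u(z)|\le1\Bigr\}.
\]
Since $\int|e^u-1|\diff\mu_2\le1/10$, Markov's inequality gives $\mu_2(\Omega)\ge1/2$.

Let $z\in\Omega$ and $x=z+v$. Then $\pi_x$ is the exponential tilt of $\pi_z$ by $v$. All tilts of $\pi_z$ have covariance at most $\I$, so $\int(\mathrm d\pi_x/\mathrm d\pi_z)^2\diff\pi_z\le e^{|v|^2}$. By the Cauchy--Schwarz inequality,
\[
\int h^q\diff\pi_x\le2\cdot8^qe^{|v|^2/2}.
\]
The vector $\nabla u(x)$ is the difference of the means of $\tilde\pi_x:=he^{-u(x)}\pi_x$ and $\pi_x$. By $\pi_x\in\Tone(1)$ and Jensen's inequality,
\begin{equation}\label{eq:gradu}
|\nabla u(x)|^2\le2H(\tilde\pi_x\mid\pi_x)\le\frac2{q-1}\log\int\bigl(he^{-u(x)}\bigr)^q\diff\pi_x\le C+C\eta^2|v|^2+4u(x)_- .
\end{equation}
Taking $v=0$ gives $|\nabla u(z)|\le C$.

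Now $\alpha_2$ is $\frac12$-semi-log-convex and $\mu_2$ is $(2+\eta^2)^{-1}$-semi-log-concave. Hence $\nabla^2u\succeq-\eta^2\I$, and $u(x)\ge-1-C|v|-\eta^2|v|^2/2$. Insert this in \eqref{eq:gradu} and take the infimum over $z\in\Omega$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:tail}}

\begin{proof}
\emph{Step 1: the vector field.} Let $\zeta:=\dist(\cdot,\Omega)$ and
\[
F_0(x):=\sup_y\{\zeta(y)^2-2|x-y|^2\}.
\]
Then $\zeta^2\le F_0\le2\zeta^2$, so $\int F_0\diff\gamma_d\le C$. The function $F_0+2|x|^2$ is convex. The function $F_0-2|x|^2$ is concave, being the supremum over $y$ of the jointly concave function $(\zeta(y)^2-|y|^2)-|2x-y|^2$. Hence $\nabla F_0$ is $4$-Lipschitz.

Let $O_t$ be the Ornstein--Uhlenbeck semigroup, with generator $\Delta-\langle x,\nabla\rangle$. Define
\[
\mathcal R:=\int_0^\infty e^{-t}O_t\diff t,\qquad F:=\sum_{j\ge0}2^{-j}\mathcal R^jF_0,\qquad w:=\mathcal R\nabla F=\int_0^\infty\nabla O_tF\diff t .
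\]
Then $F\ge\zeta^2$, $\mathcal RF\le2F$ and $\int F\diff\gamma_d\le C$, and $\nabla F$ is $8$-Lipschitz. Since $F\ge0$, it follows that $|\nabla F|^2\le16F$. Thus $|w|^2\le\mathcal R|\nabla F|^2\le32F$. The field $w$ is $C^1$, and $\|\nabla w\|_{\op}\le4$. Integrating $\partial_tO_tF$ gives $\langle x,w\rangle-\dv w=F-\int F\diff\gamma_d$.

Put $a_0:=200(1+B^2)$, $a:=F+a_0$ and $b:=a_0+\int F\diff\gamma_d$. The hypotheses give $|\nabla u|\le B+\sqrt F/20$ and $|u|\le1+B\zeta+\zeta^2/40$. Therefore
\begin{equation}\label{eq:field}
\begin{gathered}
\langle x,w\rangle-\dv w=a-b,\qquad|w|\le6\sqrt a,\qquad|\nabla a|\le4\sqrt a,\\
|u|\le a,\qquad|\nabla u|\le\sqrt a,\qquad|\langle w,\nabla u\rangle|\le a/2 .
\end{gathered}
\end{equation}

\emph{Step 2: mass along trajectories.} Let $x_s=\varphi_s(x)$ be the flow of $w$, and let $I_s(x):=\int_0^sa(x_t)\diff t$. For $f\in\{0,u\}$, \eqref{eq:field} gives
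\[
\Bigl|\log\frac{a(x_s)}{a(x)}\Bigr|\le24|s|,\qquad\|\nabla\varphi_s\|_{\op}\le e^{4|s|},\qquad|I_s|\ge a_0|s|,\qquad|f(x_s)-f(x)|\le\frac{|I_s|}2 .
\]
Consequently, the $x$-gradients of $f(x_s)$ and $I_s(x)$ have norm at most $e^{16|s|}\sqrt{a(x)}$. Define
\[
\Psi_f(x):=\int_0^\infty e^{f(x_s)-I_s(x)}\diff s .
\]
Change variables to $\iota=I_s(x)$, so that $\mathrm ds=\mathrm d\iota/a(x_s)$ and $s\le\iota/200$. The bounds above show that $\Psi_f$ is $C^1$ and
\begin{equation}\label{eq:Psi}
\Psi_f\asymp e^f/a,\qquad|\nabla\log\Psi_f|\le C\sqrt a .
\end{equation}

\emph{Step 3: the rearrangement time.} Let
\[
g(s,x):=\log\int_s^\infty e^{u(x_t)-I_t(x)}\diff t=\log\Psi_u(x_s)-I_s(x).
\]
By \eqref{eq:Psi}, $-\partial_sg=e^{u(x_s)}/\Psi_u(x_s)\asymp a(x_s)$. So there is a unique $\tau(x)\in\R$ with $g(\tau(x),x)=\log\Psi_0(x)$, and $\tau$ is $C^1$. We claim that
\begin{equation}\label{eq:tau}
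|\tau|\le C,\qquad|\nabla\tau|\le C/\sqrt a .
\end{equation}

First, $|I_\tau|\le C|g(\tau,x)-g(0,x)|\le C(|u(x)|+1)\le Ca(x)$. Next, let $s$ lie between $0$ and $\tau$. The quantity
\[
g(s,x)-\log\Psi_0(x)=u(x_s)-I_s+\log\frac{a(x)}{a(x_s)}+O(1)
\]
has the sign of $\tau$. Hence $|I_s|\le a(x_s)+24|s|+C$. Since $|I_s|\ge200|s|$, this gives $|I_s|\le Ca(x_s)=C|\partial_sI_s|$. So $|I_s|$ grows exponentially as $s$ moves from $0$ to $\tau$.

As $|I_{\pm1}|\ge ca(x)$, the case $|\tau|>1$ gives $|I_\tau|\ge ca(x)e^{c|\tau|}$. Comparing with the upper bound on $|I_\tau|$ proves $|\tau|\le C$. Implicit differentiation now gives $|\nabla\tau|=|\nabla\log\Psi_0-\nabla_xg|/|\partial_sg|\le C/\sqrt a$.

\emph{Step 4: the map.} Let $S(x):=\varphi_{\tau(x)}(x)$. Since $w(x_s)=\nabla\varphi_s(x)w(x)$,
\[
\nabla S=(\nabla\varphi_s)|_{s=\tau}\,\bigl(\I+w\,\nabla\tau^{\top}\bigr).
\]
The equation defining $\tau$ at the point $x_t$ can be written as
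\[
\int_{t+\tau(x_t)}^\infty e^{u(x_s)-I_s(x)}\diff s=\int_t^\infty e^{-I_s(x)}\diff s .
\]
Differentiating at $t=0$ gives
\begin{equation}\label{eq:det}
1+\langle w,\nabla\tau\rangle=e^{I_\tau-u(S)}=\frac{e^{-u(S)}\Psi_u(S)}{\Psi_0}\asymp\frac{a}{a(S)}\asymp1 .
\end{equation}
By \eqref{eq:field} and \eqref{eq:tau}, $|w||\nabla\tau|\le C$. The inverse of $\I+w\nabla\tau^\top$ is $\I-w\nabla\tau^\top/(1+\langle w,\nabla\tau\rangle)$. Hence $\nabla S$ and its inverse have operator norm at most $C$. By Hadamard's global inverse function theorem, $S$ is a diffeomorphism, and $S$ and $S^{-1}$ are $C$-Lipschitz.

Liouville's formula and \eqref{eq:field} give $\phi(x_s)\det\nabla\varphi_s(x)=\phi(x)e^{bs-I_s(x)}$. With \eqref{eq:det},
\[
e^{u(S(x))}\phi(S(x))\det\nabla S(x)=e^{b\tau(x)}\phi(x).
\]
So $S$ sends $r\gamma_d$ to $e^u\gamma_d$, where $r:=e^{b\tau}$. The bounds on $r$ follow from \eqref{eq:tau} and $b\le C(1+B^2)$.
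\end{proof}

\subsection{Composition of the maps}

To apply Theorem \ref{thm:bulk} under Assumption \ref{ass:T}, we use the following variant of the semigroup arguments of Ledoux and E.~Milman (see \cite{Mil10}).

\begin{lemma}\label{lem:cheeger}
If $\rho\in\Tone(K^2)$, then $\CP(\rho_{4K^2})\le CK^2$.
\end{lemma}

\begin{proof}
By scaling, take $K=1/2$. Let $E$ be a Borel set with $0<\rho_1(E)<1$, and let $f(y):=\Phi^{-1}(\gamma_d(E-y))$. By Gaussian isoperimetry, $f$ is $1$-Lipschitz. By the same inequality and Fatou's lemma, the boundary measure of $E$ under $\rho_1$ is at least $J:=\int\Phi'(f)\diff\rho$.

Suppose that $b:=\int f\diff\rho\le0$. Since $\Phi\le C\Phi'$ on $(-\infty,1]$,
\[
\rho_1(E)=\int\Phi(f)\diff\rho\le CJ+\rho(f>1)\le CJ+e^{-(1+|b|)^2/2}.
\]
Also $\rho(|f-b|\le1)\ge1/2$, so $J\ge\Phi'(1+|b|)/2$. Thus $\rho_1(E)\le CJ$. If $b>0$, the same argument gives $1-\rho_1(E)\le CJ$. Cheeger's inequality completes the proof.
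\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Lemma \ref{lem:cheeger}, and then Theorem \ref{thm:bulk} with $\delta=1/200$. We obtain $\sigma_0$ with $K\le\sigma_0\le CK\log^7(2d)$ and a $(2\sigma_0^2)^{-1}$-semi-log-concave measure $\mu$, such that $\alpha:=\rho_{\sigma_0^2}$ satisfies $\TV(\alpha,\mu)\le1/20$. Moreover $\alpha\in\Tone(2\sigma_0^2)$.

Fix a universal $\eta\le1/4$ with $3C\eta\le1/20$, where $C$ is the constant in Proposition \ref{prop:growth}. If $\sigma/\sigma_0$ is large enough, a dilation lets us assume $\sigma^2-\sigma_0^2=2$ and $2\sigma_0^2\le\eta^2$. The target is then $\alpha_2=e^u\mu_2$, with $u$ and $\Omega$ as in that proposition.

Let $T_0$ be the F\"ollmer flow map of $\mu_2$. By Lemma \ref{lem:flow}(i), the function $u\circ T_0$ and the set $T_0^{-1}(\Omega)$ satisfy the hypotheses of Proposition \ref{prop:tail} with a universal $B$. Let $S$ and $r$ be given by that proposition, and let $T_1$ be the F\"ollmer flow map of $r\gamma_d$. Then
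\[
\gamma_d\xrightarrow{\ T_1\ }r\gamma_d\xrightarrow{\ S\ }e^{u\circ T_0}\gamma_d\xrightarrow{\ T_0\ }\alpha_2 .
\]
All three maps are bi-Lipschitz with universal constants, by Lemma \ref{lem:flow} and Proposition \ref{prop:tail}. Undoing the dilation gives the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:semi}]
We may assume $\kappa\le0$. Take $\sigma=CK\log^7(2d)$ as in Theorem \ref{thm:main}, and choose $c$ so that $\kappa\sigma^2\ge-1/2$. Compose the map of Theorem \ref{thm:main} with the $\sqrt2$-Lipschitz map of Lemma \ref{lem:flow}(iii).
\end{proof}

\section{Proof of Theorem \ref{thm:app} and Corollary \ref{cor:lc}}

\begin{proof}[Proof of Theorem \ref{thm:app}]
Let $T$ be the map of Theorem \ref{thm:main}, with Lipschitz constant $L\le C\sigma$.

(i) The set $T^{-1}(E_t)$ contains the $(t/L)$-neighborhood of $T^{-1}(E)$. Apply Gaussian isoperimetry.

(ii) Let $(G,Z)\sim\gamma_d\otimes\gamma_d$. The Maurey--Pisier inequality \cite{Pis}, applied to $F\circ T$, bounds the left side by $\E\,\Theta\bigl(\frac\pi2\nabla F(T(G))\nabla T(G)Z\bigr)$. Given $G$, the vector $\nabla T(G)Z$ is centered Gaussian with covariance at most $L^2\I$. It is therefore dominated by $LZ$ in the convex order.

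(iii) The map $f\mapsto f\circ T$ is an isometry from $L^2(\nu)$ onto $L^2(\gamma_d)$. It changes the Dirichlet energy by a factor comparable to $\sigma^2$. Apply the min--max principle, as in \cite{Mil18}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lc}]
An $L$-Lipschitz image of $\gamma_d$ lies in $\Tone(L^2)$, which gives the lower bound. By \cite{OAI} and Herbst's argument, $\rho\in\Tone(Ca(\rho)^2)$. Theorem \ref{thm:semi} gives the upper bound.
\end{proof}

\end{document}
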